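\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{prop}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\la}{\lambda}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\tod}{\stackrel{d}{\rightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\Large\bf Seasonal fractional long-memory processes with arbitrary periods. Optimal rates and efficient semiparametric estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A log-periodogram estimator is proposed for the memory parameters $d_1,\dots,d_r$ of a seasonal fractional model with unknown short-memory spectrum. The periods $s_1,\dots,s_r$ are arbitrary distinct integers and may depend on the sample size $n$. Bias and variance bounds are established for periods up to a fixed fraction of $n$, and asymptotic normality for all periods that are $o(n)$. If the short-memory spectrum has smoothness $\beta>0$ at the seasonal frequencies, the minimax rate for $d_i$ is shown to be
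\[
n^{-1/2}+(ns_i)^{-\beta/(2\beta+1)}+n^{-\beta},
\]
whatever the other periods are. For periods $o(n)$, the parametric efficiency bound for $d_i$, with its exact constant, is attainable if and only if $s_i^{2\beta}/n\to\infty$. The proposed estimator attains both the rate and the bound.
\end{abstract}

\section{Introduction}

Series recorded at short intervals often carry several cycles, some of them long compared with the record. The web traffic series in Chan and Tsai (2012), for instance, has $n=9074$ observations and periods 48 and 336. Persistence at such periods can be described by the seasonal ARFIMA (SARFIMA) equation
\begin{equation}\label{model}
\prod_{j=1}^r(1-B^{s_j})^{d_j}X_t=\nu_t ,
\end{equation}
where $B$ is the backshift operator, $1\le s_1<\dots<s_r$ are known integers and $\nu_t$ has short memory.

Throughout, $\int\phi$ without a differential means $(2\pi)^{-1}\int_{-\pi}^{\pi}\phi(\la)\,d\la$, and $\|\phi\|_1,\|\phi\|_2$ are the corresponding norms. The spectral density $f$ is normalized by $E(X_tX_0)=\int e^{\ii t\la}f$. If $\nu_t$ has spectral density $e^g$, then
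\begin{equation}\label{spec}
f=e^gw_d,\qquad w_d=\prod_{j=1}^ru_j^{-2d_j},\qquad u_j(\la)=|1-e^{\ii s_j\la}| .
\end{equation}
The problem is to estimate $d=(d_1,\dots,d_r)'$ from $X_1,\dots,X_n$ when $g$ is unknown.

Reisen, Palma, Arteche and Zamprogno (2010; see also Reisen et al., 2014) extended the regression of Geweke and Porter-Hudak (1983) and Robinson (1995) to Gaussian series of the form \eqref{model}. Their Theorems 1 and 2 give its bias, variance and asymptotic normality for two fixed periods, one a multiple of the other. For ARMA $\nu_t$, their bandwidth condition allows an error of order $n^{-1/3}$ at best. Other local methods for seasonal poles are due to Arteche and Robinson (2000) and Arteche (2020). The latter treats several poles jointly and allows nonstationarity.

For a single pole and smoothness $\beta$, the optimal rate is $n^{-\beta/(2\beta+1)}$; see Giraitis, Robinson and Samarov (1997), Andrews and Guggenberger (2003) and Andrews and Sun (2004). Broadband regression reaches $(\log n/n)^{1/2}$ for analytic $g$, which is again optimal (Moulines and Soulier, 1999; Iouditsky, Moulines and Soulier, 2001). Hsu and Tsai (2009) carried the broadband approach over to seasonal models. Root-$n$ efficient estimation is available when $g$ is parametric (Palma and Chan, 2005).

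All these results keep the set of poles fixed. This paper gives a theory that is uniform in the periods. For any fixed $r$, and with no divisibility condition, it provides bias and variance bounds, a central limit theorem, and the minimax rate as a function of $n$ and the periods. For fixed periods the rate has the exponent already known from the works above. The new findings concern long periods. The rate for $d_i$ improves with $s_i$, and it is unaffected by other components that can only be estimated slowly. Once $s_i\gg n^{1/(2\beta)}$, ignorance of $g$ costs nothing, even in the constant, and this threshold is sharp.

The difficulty is that the number of poles may be of order $n$, and two poles may be much closer than $1/n$. A proportion of order $s_r/n$ of the periodogram ordinates is then distorted by a nearby pole, and this proportion can far exceed the target error $n^{-1/2}$. The estimator below therefore uses the exact finite-sample mean of the log-periodogram under $g=0$. An unknown $g$ is shown to shift that mean almost additively, so that no estimate of $g$ is needed.

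Let $\mathcal S=\bigcup_j(2\pi/s_j)\mathbb Z$ be the set of seasonal frequencies, and fix $\beta,L>0$.

\medskip
{\bf Assumption 1:} $g$ belongs to the class $\mathcal G$ of measurable, even, $2\pi$-periodic functions with $|g|\le L$ and the following property. For each $\omega\in\mathcal S$ there is a polynomial $g_\omega$, of degree less than $\beta$ and with coefficients bounded by $L$, such that
\[
|g(\omega+x)-g_\omega(x)|\le L|x|^\beta,\qquad |x|\le1 .
\]

Smoothness is thus required only at the seasonal frequencies. For bounded $g$, Assumption 1 of Reisen et al.\ (2010) implies this condition, with $\beta$ equal to their $\alpha^*$. A fixed stationary and invertible ARMA process satisfies it for every $\beta$, with $L$ independent of the periods.

Section 2 gives uniform bounds on the spectral density. Section 3 defines the estimator and states its properties (Theorems 1 and 2) and its optimality (Theorems 3 and 4). Section 4 contains examples and Section 5 concludes. The longer proofs are in Appendix A.

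\section{Model properties}

The parameter set is a fixed box $D=\prod_j[\underline d_j,\overline d_j]$ with nonempty interior and $\sum_j\max(\overline d_j,0)<1/2$. Invertibility is not required. The letters $c,C$ denote positive constants that may depend on $r,D,\beta,L$ and on the fixed choices $p,\ell,q,\chi$ of Section 3. They never depend on $n$, the periods, the bandwidth, $d$ or $g$.

Let $\delta(\la)$ be the distance from $\la$ to $\mathcal S$, and put
\[
\br{x}=1+n|x|,\qquad \bar u_j=u_j+\frac{s_j}{n},\qquad v_j=\log\frac{\bar u_j}{u_j},\qquad \bar w_d=\prod_j\bar u_j^{-2d_j}.
\]
Thus $\bar w_d$ is $w_d$ flattened at the resolution $1/n$. Let $\Delta=2\max_{d\in D}\sum_j|d_j|$. Fix numbers $\theta_j>2\max(\overline d_j,0)$ with $\theta=\sum_j\theta_j<1$, and let $W=\exp(\sum_j\theta_jv_j)\ge1$. Finally, $\log w_d=\sum_jd_jh_j$, where
\[
h_j(\la)=-2\log u_j(\la)=2\sum_{k\ge1}a_{jk}\cos k\la,\qquad a_{jk}=\frac{s_j}{k}\,1\{s_j\mid k\}.
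\]

\begin{prop}\label{P1}
Let $s_r\le n$, $d\in D$ and $g\in\mathcal G$. Then:
\begin{itemize}
\item[(a)] $v_j\le\log\{1+\pi/(2n\delta)\}$ and $\int W\le C$. For every $y$ and every interval $J$,
\[
n\int_{\mathbb R}\br{x-y}^{-2}W(x)\,dx\le C,\qquad \int_Jv_j(x)^2dx\le C\,\frac{1+s_j|J|}{n}.
\]
\item[(b)] $\bar w_d(x)\le\br{x-y}^{\Delta}\bar w_d(y)$ and $(1+v_j)f\le C\bar w_dW$. In particular, $f$ is integrable.
\item[(c)] $|h_j(x)-h_j(y)|\le6v_j(y)\br{x-y}^2\{1+v_j(x)\}$ for $x,y\notin\mathcal S$.
\item[(d)] $|g(x)-g(y)|\le C\{n^{-\min(\beta,1)}+\delta(y)^\beta\}\br{x-y}$.
\item[(e)] Along any sequence of models and points $y$ such that $n\delta(y)\to\infty$, and either $\delta(y)\to0$ or $\sup|g|\to0$,
\[
n\int_{\mathbb R}\br{x-y}^{-\Delta-3}\,\Big|\frac{f(x)}{f(y)}-1\Big|\,dx\to0 .
\]
\end{itemize}
\end{prop}

\begin{proof}
(a) Let $\delta_j\ge\delta$ be the distance to $(2\pi/s_j)\mathbb Z$. Since $u_j\ge2s_j\delta_j/\pi$, one has $v_j\le\log\{1+\pi/(2n\delta_j)\}$. At most $2+s_j|J|$ points of this lattice are nearest to some point of $J$, and each contributes at most $C/n$ to the integral of $v_j^2$. If $|J|=1/n$, the same count and $\theta<1$ give $\int_Je^{\theta v_j}dx\le C/n$. H\"older's inequality with exponents $\theta/\theta_j$ then gives $\int_JW\,dx\le C/n$. Summing over such intervals proves both claims on $W$.

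(b) Put $t_j=s_j/(n\bar u_j)=1-e^{-v_j}$, so that $v_j/(1+v_j)\le t_j\le\min(1,v_j)$. As $u_j$ has Lipschitz constant $s_j$,
\begin{equation}\label{ratio}
\bar u_j(x)/\bar u_j(y)\le1+n|x-y|\,t_j(y)\le\br{x-y}.
\end{equation}
This gives the first claim. The second follows from $f=e^g\bar w_d\exp(2\sum_jd_jv_j)$ and $\theta_j>2\overline d_j$.

(c) By \eqref{ratio}, $t_j(x)\le\br{x-y}t_j(y)$. Hence
\[
\Big|\log\frac{\bar u_j(x)}{\bar u_j(y)}\Big|\le\br{x-y}^2v_j(y),\qquad v_j(x)\le\br{x-y}v_j(y)\{1+v_j(x)\}.
\]
Now use $h_j=2v_j-2\log\bar u_j$.

(d) It suffices to show $|g(x)-g(y)|\le C\{|x-y|^{\min(\beta,1)}+\delta(y)^\beta\}$. If $|x-y|$ and $\delta(y)$ are at most $1/2$, apply Assumption 1 at the point of $\mathcal S$ nearest to $y$. Otherwise use $|g|\le L$.

(e) Fix $H$. On $\br{x-y}\le H$, (a) gives $v_j(x)\to0$ uniformly, so $f(x)/f(y)\to1$ uniformly there by (c) and (d). Also $f(y)\ge c\bar w_d(y)$. By (a) and (b), the range $\br{x-y}>H$ contributes at most $C/H$.
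\end{proof}

\section{Seasonal fractional parameter estimators}

\subsection{The regression estimator}

Fix integers $p\ge\Delta+2$ and $\ell,q\ge1$. Let the taper $\tau(x)$ be the positive multiple of $(1-\cos^{2\ell}\pi x)^p$ with $\int_0^1\tau^2dx=1$. It is a trigonometric polynomial, $\tau(x)=\sum_{|m|\le\ell p}\tau_me^{2\pi\ii mx}$. With $\la_k=2\pi k/n$ and $N=\lfloor(n-1)/(2q)\rfloor$, define the pooled periodogram by
\[
J_k=n^{-1/2}\sum_{t=1}^n\tau(t/n)X_te^{\ii t\la_k},\qquad I_b=\sum_{k=(b-1)q+1}^{bq}|J_k|^2,\qquad b=1,\dots,N.
\]
Let $Z_b\in\mathbb R^{2q}$ collect the real and imaginary parts of the $J_k$ in block $b$, so that $I_b=|Z_b|^2$. If $\Sigma_b(d)$ is its covariance matrix under the spectral density $w_d$, the Gaussian mean of $\log I_b$ under $w_d$ is the known function
\[
\mu_b(d)=\int_0^\infty\big[e^{-t}-\det\{\mathrm{Id}+2t\Sigma_b(d)\}^{-1/2}\big]\frac{dt}{t}.
\]
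Define step functions by $Y=\log I_b$ and $\mu_d=\mu_b(d)$ on the cell $\Lambda_b=\{\la:(b-1)\pi/N\le|\la|<b\pi/N\}$.

Fix a $C^\infty$ function $\chi:[0,\infty)\to[0,1]$ equal to 0 on $[0,1/2]$ and to 1 on $[1,\infty)$. For a real bandwidth $K\ge1$, let
\[
z_j(\la)=2\sum_{k\ge1}\chi(k/K)a_{jk}\cos k\la
\]
be the regressor $h_j$ with its low-order Fourier coefficients removed. For fixed periods, $n/K$ plays the role of the usual number $m$ of frequencies per pole. Define $r\times r$ matrices by
\begin{gather*}
A_{ij}=\sum_k\chi(k/K)a_{ik}a_{jk},\qquad \tilde A_{ij}=\sum_k\chi(k/K)^2a_{ik}a_{jk},\\
\Gamma_{ij}=\sum_ka_{ik}a_{jk}=\frac{\pi^2}{6}\,\frac{\gcd(s_i,s_j)^2}{s_is_j}.
\end{gather*}
They are positive definite by Lemma \ref{L1} below, and $A=\tilde A=\Gamma$ when $K\le s_1$. The vector of weights $\psi=\frac12A^{-1}(z_1,\dots,z_r)'$ satisfies
\begin{equation}\label{dual}
\int\psi_ih_j=1\{i=j\},\qquad \int\psi\psi'=\tfrac12A^{-1}\tilde AA^{-1}.
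\end{equation}
Let $\Pi$ be the coordinatewise projection onto $D$. The estimator $\hat d$ is the solution of
\begin{equation}\label{est}
\hat d=T-R(\Pi\hat d),\qquad T=\int\psi Y,\qquad R(d)=\int\psi\mu_d-d .
\end{equation}
Here $T$ is a linear log-periodogram estimator and $R$ corrects it for the distortion near the poles. Inside $D$, equation \eqref{est} reads $\int z_j(Y-\mu_{\hat d})=0$ for all $j$.

The separate ingredients have precedents. Pooling is used by Robinson (1995), trigonometric tapers by Hurvich and Chen (2000), and weights with vanishing moments by Robinson and Henry (2003). Removing low-order cosines is the idea of Moulines and Soulier (1999). Centering at an exact finite-sample mean is the principle of the debiased Whittle likelihood of Sykulski et al.\ (2019).

Put
\[
M_i=\max\Big(1,\frac K{s_i}\Big),\qquad \sigma_i^2=\frac{M_i}{n},\qquad \eta^2=\frac{\max(K,s_r)}{n},\qquad \Omega=\frac\kappa nA^{-1}\tilde AA^{-1}.
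\]
The constant $\kappa$ depends only on $\tau$ and $q$. With i.i.d.\ standard complex normal variables $\zeta_k$, $k\in\mathbb Z$, it is given by
\[
\kappa=q\sum_{b\in\mathbb Z}\Cov(U_0,U_b),\qquad U_b=\log\sum_{k=(b-1)q+1}^{bq}\Big|\sum_m\tau_m\zeta_{k+m}\Big|^2 .
\]
Thus $\Omega$ contains no unknown quantity.

\medskip
{\bf Assumption 2:} $X_t$ is a zero-mean stationary Gaussian process with spectral density \eqref{spec}, and $d\in D$.

\medskip
{\bf Assumption 3:} $K\to\infty$ and $\eta\to0$ as $n\to\infty$. The periods, $d$ and $g$ may all change with $n$.

\begin{theorem}\label{T1}
There is a constant $\eta_0>0$ such that, under Assumptions 1 and 2 and for $\eta\le\eta_0$, equation \eqref{est} has almost surely a unique solution, and for every $i$
\[
|E\hat d_i-d_i|\le C(K^{-\beta}+\eta\sigma_i),\qquad \Var(\hat d_i)\le C\sigma_i^2 .
\]
If $\nu_t$ is a fixed stationary and invertible ARMA process, $K^{-\beta}$ may be replaced by $e^{-cK}$, with constants depending on that process.
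\end{theorem}

\begin{theorem}\label{T2}
The constant $\kappa$ satisfies $\kappa\ge1$ and $\lim_{q\to\infty}\lim_{\ell\to\infty}\kappa=1$. Under Assumptions 1, 2 and 3, $\Omega_{ii}\asymp\sigma_i^2$ and
\[
\Omega^{-1/2}(\hat d-E\hat d)\tod N(0,\mathrm{Id}),\qquad \Omega^{-1/2}\Var(\hat d)\,\Omega^{-1/2}\to\mathrm{Id}.
\]
In each coordinate with $K^{-\beta}=o(\sigma_i)$, $E\hat d_i$ may be replaced by $d_i$.
\end{theorem}

Both theorems are proved in Appendix A. Since $d$ and $g$ may vary with $n$, the limits are uniform over $D\times\mathcal G$. Three particular cases follow.

\begin{prop}\label{P2}
Let Assumptions 1 and 2 hold and let $s_r/n\to0$.
\begin{itemize}
\item[(a)] If the periods are fixed, $K/n\to0$ and $K^{2\beta+1}/n\to\infty$, then
\[
\sqrt{n/K}\,(\hat d-d)\tod N\big(0,\kappa\chi_2\chi_1^{-2}G^{-1}\big),
\]
where $G_{ij}=\gcd(s_i,s_j)$ and $\chi_k=\int_0^\infty\chi(x)^kx^{-2}dx$.
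\item[(b)] If $s_1^{2\beta}/n\to\infty$ and $K=s_1$, then $\sqrt n\,\Gamma^{1/2}(\hat d-d)\tod N(0,\kappa\,\mathrm{Id})$.
\item[(c)] If $\nu_t$ is a fixed stationary and invertible ARMA process and $K$ is a large enough multiple of $\log n$, then $E(\hat d_i-d_i)^2\le Cn^{-1}\max(1,s_i^{-1}\log n)$.
\end{itemize}
\end{prop}

\begin{proof}
In (a), the sums defining $A_{ij}$ and $\tilde A_{ij}$ run over the multiples of $s_is_j/G_{ij}$. Viewed as Riemann sums, they give $KA\to\chi_1G$ and $K\tilde A\to\chi_2G$, and $G$ is invertible by Lemma \ref{L1}(a). In (b), $A=\tilde A=\Gamma$. The claims now follow from Theorems \ref{T1} and \ref{T2}.
\end{proof}

For two nested periods, the matrix $Q$ of Reisen et al.\ (2010) is $4G$, up to the ordering of the periods. The bandwidth in (b) does not involve $\beta$.

The bias and variance bounds do not depend on Gaussianity. The next result, proved in Appendix A, concerns the same estimator.

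\begin{prop}\label{P3}
Let $X_t=\sum_{j\in\mathbb Z}\alpha_j\varepsilon_{t-j}$ have spectral density \eqref{spec}, with $d\in D$ and $g\in\mathcal G$. Let the $\varepsilon_t$ be i.i.d., with mean 0, variance 1, all moments finite, and characteristic function $\varphi(x)=O(|x|^{-\epsilon})$ as $|x|\to\infty$ for some $\epsilon>0$. Then the conclusions of Theorem \ref{T1} hold, with constants that also depend on the law of $\varepsilon_t$.
\end{prop}

Nonstationary series are covered by differencing. Let $d$ lie in any bounded box, and take integers $k_j\ge\max(\overline d_j,1)$. Under the usual definition of the nonstationary model, $\prod_j(1-B^{s_j})^{k_j}X_t$ is stationary with memory parameters $d_j-k_j\le0$. Only $\sum_jk_js_j=O(\eta^2n)$ observations are lost, so Theorems \ref{T1} and \ref{T2} carry over. This step also removes any deterministic components with periods $s_j$.

\subsection{Optimality}

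Define the minimax risk in the Gaussian model by
\[
\mathcal R_i=\inf_{\tilde d_i}\ \sup_{d\in D,\ g\in\mathcal G}E(\tilde d_i-d_i)^2 ,
\]
where the infimum is over all estimators based on $X_1,\dots,X_n$.

\begin{theorem}\label{T3}
Let $0$ be an interior point of $D$. There is $c_0>0$ such that, for all $n$, all periods $s_1<\dots<s_r\le c_0n$ and all $i$,
\[
c\rho_i^2\le\mathcal R_i\le C\rho_i^2,\qquad \rho_i=n^{-1/2}+(ns_i)^{-\beta/(2\beta+1)}+n^{-\beta}.
\]
The upper bound is attained by $\hat d_i$ with $K=\min\{(ns_i)^{1/(2\beta+1)},c_0n\}$.
\end{theorem}

Solving \eqref{est} once for each coordinate therefore attains all $r$ rates together. If $\beta>1/2$, the rate reaches $n^{-1/2}$ at $s_i\asymp n^{1/(2\beta)}$. If $\beta<1/2$, it stops improving at $n^{-\beta}$, which is reached at $s_i\asymp n^{2\beta}$.

The matrix $\Gamma=(\frac12\int h_ih_j)$ is Whittle's information matrix for $d$ when $g$ is known. Let $V_i=(\Gamma^{-1})_{ii}$.

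\begin{theorem}\label{T4}
Fix $i$ and consider any sequence of periods with $s_r/n\to0$.
\begin{itemize}
\item[(a)] $6/\pi^2\le V_i\le15/\pi^2$. Moreover $n\mathcal R_i\ge V_i-o(1)$, even if $g$ is known to be zero.
\item[(b)] $n\mathcal R_i-V_i\to0$ if and only if $s_i^{2\beta}/n\to\infty$.
\item[(c)] If $s_i^{2\beta}/n\to\infty$, let $K=(s_in^{1/(2\beta)})^{1/2}$. For suitable slowly increasing $q$ and $\ell$, not depending on $d$ or $g$, the maximal risk of $\hat d_i$ is $\{V_i+o(1)\}/n$ and $\sqrt{n/V_i}\,(\hat d_i-d_i)\tod N(0,1)$.
\end{itemize}
\end{theorem}

In Theorem \ref{T4} the box $D$ may be arbitrarily small and need not contain 0, so the efficiency statement is local in $d$. The proofs are in Appendix A.

\section{Examples}

{\it Periods that are not nested.} For periods 5 and 7, Proposition \ref{P2}(a) applies with $G=\left(\begin{smallmatrix}5&1\\1&7\end{smallmatrix}\right)$. The two estimates have limiting correlation $-1/\sqrt{35}$.

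{\it Daily and weekly cycles.} Let the periods be $s$ and $7s$, and let $\beta=2$ and $s=o(n)$. Then $V_1=V_2=\frac{49}{48}\cdot\frac6{\pi^2}$. Both parameters can be estimated with asymptotic risk $V_1/n$ exactly when $s/n^{1/4}\to\infty$. For fixed $s$ the best rate is $n^{-2/5}$.

{\it Periods of different orders.} Let $\beta=2$, $s_1=1$, $s_2\asymp n^{1/5}$ and $s_3\asymp n^{2/3}$. The optimal rates are $n^{-2/5}$, $n^{-12/25}$ and $n^{-1/2}$. Here $V_3\to6/\pi^2$, so $d_3$ is estimated as accurately as if $d_1$, $d_2$ and $g$ were known.

\section{Conclusions}

After tapering and exact centering, log-periodogram regression is valid uniformly over the seasonal periods. It attains the minimax rate for each memory parameter, and it attains the parametric bound whenever any estimator can.

Some limits should be noted. The periods are known and their number is fixed. Periods between $c_0n$ and $n$ are not treated. The limit law is proved only for Gaussian series. Finally, $L$ is fixed, so Assumption 1 admits seasonal ARMA factors at fixed lags, but not fixed-coefficient factors at lags that grow with $n$.

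\section*{APPENDIX A}

Three published results are used.

\begin{itemize}
\item[(F1)] Let $(\xi,\tilde\xi)$ be centered jointly Gaussian vectors with largest canonical correlation $\varrho$. Square-integrable variables $F(\xi)$ and $\tilde F(\tilde\xi)$ have absolute correlation at most $\varrho$, and at most $\varrho^2$ if $F$ is even (Gebelein, 1941; Arcones, 1994, Lemma 1, in canonical coordinates).
\item[(F2)] Consider a centered triangular array with $m$-dependent rows, $m$ fixed. If the variance of the row sum tends to 1, the sum of the variances is bounded and Lindeberg's condition holds, then the row sum tends in law to $N(0,1)$ (Orey, 1958).
\item[(F3)] Let a smooth family of nonsingular Gaussian laws be indexed by a box with side lengths $l_m$, and let its information matrix be at most $F$ throughout. Then every estimator of the $i$th coordinate has maximal squared risk at least $[\{F+\mathrm{diag}(4\pi^2/l_m^2)\}^{-1}]_{ii}$. This is the van Trees inequality with squared-cosine priors (Gill and Levit, 1995).
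\end{itemize}

\begin{lemma}\label{L1}
Let $K\ge1$, $s_r\le n$ and $M=\mathrm{diag}(M_i)$.
\begin{itemize}
\item[(a)] The eigenvalues of $M^{1/2}AM^{1/2}$, $M^{1/2}\tilde AM^{1/2}$ and $\Gamma$ lie in $[c,C]$. Also
\[
|(A^{-1})_{ij}|\le C\min(M_i,M_j),\qquad |(\Gamma^{-1})_{ij}|\le Cs_j/s_i .
\]
\item[(b)] $\|z_i\|_2^2\le C/M_i$, $\|\psi_i\|_2^2\le CM_i$, $\|\psi_i\|_1\le C$, and
\[
\Big|\int\psi_ig\Big|+\int|\psi_i|\delta^\beta\le CK^{-\beta}\quad(g\in\mathcal G),\qquad \int|\psi_i|v_j\le C\eta\min\Big(1,\frac{\sigma_i}{\sigma_j}\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $l$ is the least common multiple of $s_i$ and $s_j$, then
\begin{equation}\label{entries}
0\le\tilde A_{ij}\le A_{ij}\le\frac{s_is_j}{l^2}\sum_{m>K/(2l)}m^{-2}\le C\frac{s_is_j}{l^2}\min\Big(1,\frac lK\Big)\le\frac{C}{\max(M_i,M_j)} .
\end{equation}
The matrix $\tilde A$ is the Gram matrix of the sequences $\tilde a_i=(\chi(k/K)a_{ik})_k$. Fix $i$. For each $j>i$ choose a prime factor of $s_j/\gcd(s_i,s_j)\ge2$, and let $E_i$ be the set of positive integers divisible by none of these primes. By inclusion and exclusion, $H$ consecutive positive integers include at least $2^{1-r}H-2^{r-1}$ elements of $E_i$. So $E_i$ meets every run of $4^r$ of them.

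If $m\in E_i$ and $m\ge M_i$, then at $k=ms_i$ the sequence $\tilde a_i$ equals $1/m$, while every $\tilde a_j$ with $j>i$ vanishes. The squared distance from $\tilde a_i$ to the span of these $\tilde a_j$ is therefore at least $\sum_{m\in E_i,\,m\ge M_i}m^{-2}\ge c/M_i$. Since $A-\tilde A$ is positive semidefinite,
\[
\det A\ge\det\tilde A\ge c/\det M .
\]
By \eqref{entries}, the matrices $M^{1/2}AM^{1/2}$, $M^{1/2}\tilde AM^{1/2}$ and $AM$ have bounded entries. Their determinants are at least $c$, so their inverses are bounded. With the symmetry of $A$, this proves the claims on $A$ and $\tilde A$. The case $K=1$ gives the eigenvalues of $\Gamma$. The matrix $(s_i\Gamma_{ij}/s_j)$ has bounded entries and determinant $\det\Gamma$, so its inverse $(s_i(\Gamma^{-1})_{ij}/s_j)$ is bounded too.

(b) One has $\|z_i\|_2^2=2\tilde A_{ii}$, so the two $L^2$ bounds follow from (a). Let $\Phi(x)=\int_{\mathbb R}\chi(|y|)|y|^{-1}e^{\ii xy}dy$, taken in the $L^2$ sense. The function $\chi(|y|)/|y|$ vanishes near 0 and has all its derivatives in $L^2$. Hence $(1+|x|)^k\Phi\in L^1\cap L^2$ for every $k$, and all moments of $\Phi$ vanish. With $K_j=\max(K,s_j)=M_js_j$, comparison of Fourier coefficients gives
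\begin{equation}\label{poisson}
z_j(\la)=\sum_{m\in\mathbb Z}\Phi\{K_j(\la-2\pi m/s_j)\}.
\end{equation}
So, for a $2\pi$-periodic function $\phi$,
\begin{equation}\label{unfold}
\int z_j\phi=\frac1{2\pi M_j}\cdot\frac1{s_j}\sum_{m=1}^{s_j}\int_{\mathbb R}\Phi(x)\,\phi\Big(\frac{2\pi m}{s_j}+\frac x{K_j}\Big)dx ,
\end{equation}
and $\int|z_j\phi|$ is at most the same expression with absolute values.

The inequality in Assumption 1 holds for all real $x$ if $L$ is replaced by $C$. The polynomials $g_\omega$ contribute nothing to \eqref{unfold}, and $\delta(\omega+x)\le|x|$ for $\omega\in\mathcal S$. Therefore
\[
\|z_j\|_1\le C/M_j,\qquad \Big|\int z_jg\Big|+\int|z_j|\delta^\beta\le CK^{-\beta}/M_j .
\]
By Proposition \ref{P1}(a), the integral of $v_l(\omega+x/K_j)^2$ over any unit interval of $x$ is at most $C(K_j+s_l)/n\le C\eta^2$. The Cauchy--Schwarz inequality with weight $1+x^2$ then gives $\int|z_j|v_l\le C\eta/M_j$.

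Since $|(A^{-1})_{ij}|\le CM_j$, all these bounds hold for $\psi_i$ without the factor $1/M_j$. Finally,
\[
\int|\psi_i|v_j\le\|\psi_i\|_2\|v_j\|_2\le C(M_is_j/n)^{1/2}\le C\eta\,\sigma_i/\sigma_j .\qedhere
\]
\end{proof}

Realize the Gaussian process $X_t$ as the output of the filter with transfer function $f^{1/2}$ applied to a standard Gaussian white noise. A superscript 0 marks quantities computed from that noise.

\begin{lemma}\label{L2}
Let Assumptions 1 and 2 hold, with $s_r\le n$ and $n\ge C$. Let $y\in\Lambda_b\setminus\mathcal S$.
\begin{itemize}
\item[(a)] The eigenvalues of $\Var(Z_b)/\bar w_d(y)$ lie in $[c,C]$, and $\log\{I_b/\bar w_d(y)\}$ has bounded moments of every order.
\item[(b)] The canonical correlations between $Z_b$ and $Z_{b'}$, and $|\Cov(\log I_b,\log I_{b'})|$, are at most $C(1+|b-b'|)^{-2}$. The same holds if either block, or both, is computed from the noise. In particular,
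\begin{equation}\label{var}
\Var\Big(\int\phi Y\Big)\le C\|\phi\|_2^2/n\qquad(\phi\in L^2).
\end{equation}
\item[(c)] $|EY(y)-\mu_d(y)-g(y)|\le C\{n^{-\min(\beta,1)}+\delta(y)^\beta\}$. For a fixed Lipschitz function $g$, the left side is $O(1/n)$.
\item[(d)] For all $d,\tilde d\in D$,
\[
\Big|\mu_{\tilde d}(y)-\mu_d(y)-\sum_j(\tilde d_j-d_j)h_j(y)\Big|\le C\sum_j|\tilde d_j-d_j|\,v_j(y).
\]
\end{itemize}
\end{lemma}

\begin{proof}
By symmetry, take $y\in[0,\pi]$. For a unit vector $\alpha\in\mathbb R^{2q}$ write $\alpha'Z_b=\sum_tc_tX_t$ and $P(x)=\sum_tc_te^{\ii tx}$. Then $|P|$ is even and $\Var(\alpha'Z_b)=\int|P|^2f$.

The taper, extended by zero outside $[0,1]$, has a bounded weak derivative of order $2p$. Summation by parts gives $|\sum_{t=1}^n\tau(t/n)e^{\ii tx}|\le Cn\br{x}^{-2p}$ for $|x|\le\pi$. The frequencies of block $b$ lie within $C/n$ of $y$. Using Proposition \ref{P1}(b), it follows that for $x\in[0,\pi]$
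\begin{equation}\label{kernel}
\begin{gathered}
|P(x)|^2\le Cn\br{x-y}^{-4p},\\
|P(x)|^2f(x)\{1+v_j(x)\}\le Cn\,\bar w_d(y)\br{x-y}^{-8}W(x).
\end{gathered}
\end{equation}

(a) The upper bound follows from \eqref{kernel} and Proposition \ref{P1}(a). For the lower bound, $c_t=n^{-1/2}\tau(t/n)\pi_t$, where $\sum_t\pi_t^2=n/2$ and $\pi_t^2\le q$. For large $n$, the indices with $t/n$ within $1/(16q)$ of 0 or 1 carry at most half of $\sum_t\pi_t^2$. At the others $\tau\ge c$. Hence $\int|P|^2\ge c$.

By \eqref{kernel}, the range $\br{x-y}>H$ contributes at most $C/H$ to $\int_0^\pi|P|^2dx$. The set where $\br{x-y}\le H$ and $\delta(x)<\epsilon/n$ has length at most $CH\epsilon/n$, so it contributes at most $CH\epsilon$. Fix $H$ large and then $\epsilon$ small, so that the remaining set carries at least half of the integral. There the $v_j$ are bounded, and so $f\ge c\bar w_d(y)$. This proves the lower bound.

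The variable $I_b$ has the law of $\xi'\Var(Z_b)\xi$ with $\xi$ standard normal, which gives the moment bounds.

(b) Let $\tilde P$ and $\tilde y$ correspond to block $b'$. Since $\br{y-\tilde y}\le\br{x-y}\br{x-\tilde y}$, \eqref{kernel} and Proposition \ref{P1}(a) give
\[
\int|P\tilde P|f\le C\{\bar w_d(y)\bar w_d(\tilde y)\}^{1/2}\br{y-\tilde y}^{-2}.
\]
With (a) this bounds the canonical correlations, and (F1) bounds the covariances. For a noise block, $|P|f^{1/2}$ is replaced by $|P|$, and both \eqref{kernel} and (a) hold with $f=\bar w_d=1$. Lastly, $\Var(\int\phi Y)\le C\sum_b(\int\phi1_{\Lambda_b})^2\le C\|\phi\|_2^2/N$.

(c), (d) Let $f_t=f_0e^{t\phi}$, $0\le t\le1$, be a path within the model, and let $\Sigma_t$ be the corresponding covariance matrix of $Z_b$. Suppose that
\[
|\phi(x)-\phi(y)|\le\epsilon\br{x-y}^2\Big\{1+\sum_jv_j(x)\Big\}.
\]
By (a), \eqref{kernel} and Proposition \ref{P1}(a), for every unit $\alpha$,
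\[
\Big|\frac{\partial}{\partial t}\log(\alpha'\Sigma_t\alpha)-\phi(y)\Big|=\frac{\big|\int|P|^2f_t\{\phi-\phi(y)\}\big|}{\int|P|^2f_t}\le C\epsilon .
\]
Integrate in $t$, put $\alpha=\xi/|\xi|$ and take expectations. This gives
\[
|E_{f_1}\log I_b-E_{f_0}\log I_b-\phi(y)|\le C\epsilon .
\]
For (c), take $f_0=w_d$ and $\phi=g$, and use Proposition \ref{P1}(d), or $\epsilon=O(1/n)$ in the Lipschitz case. For (d), take $f_0=w_d$ and $\phi=\sum_j(\tilde d_j-d_j)h_j$, and use Proposition \ref{P1}(c).
\end{proof}

\noindent{\bf Proof of Theorem \ref{T1}:} By \eqref{dual}, $R(d)=\int\psi(\mu_d-\sum_jd_jh_j)$. Lemmas \ref{L2}(d) and \ref{L1}(b) give
\[
|R_i(\tilde d)-R_i(d)|\le C\eta\sum_j\min(1,\sigma_i/\sigma_j)\,|\tilde d_j-d_j| .
\]
So $R\circ\Pi$ has Lipschitz constant at most $C\eta$ in each of the norms $|x|_\infty=\max_i|x_i|$ and $|x|_\sigma=\max_i|x_i|/\sigma_i$. Choose $\eta_0\le1$ so small that $C\eta_0\le1/2$ and that Lemma \ref{L2} applies, noting that $n\ge\eta^{-2}$. By the contraction principle, \eqref{est} has a unique solution, and so does the deterministic equation $d^*=ET-R(\Pi d^*)$.

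The true value satisfies $d=\int\psi\mu_d-R(\Pi d)$. Lemmas \ref{L2}(c) and \ref{L1}(b), with $K\le n$, give
\begin{equation}\label{bias}
|d^*-d|_\infty\le2\Big|\int\psi(EY-\mu_d)\Big|_\infty\le C(K^{-\beta}+n^{-1}).
\end{equation}
In the second norm, $|\hat d-d^*|_\sigma\le2|T-ET|_\sigma$, and therefore
\begin{equation}\label{lin}
|\hat d-d^*-(T-ET)|_\sigma\le C\eta\,|T-ET|_\sigma .
\end{equation}
By \eqref{var} and Lemma \ref{L1}(b), $E|T-ET|_\sigma^2\le C$. Hence $\Var(\hat d_i)\le C\sigma_i^2$ and $|E\hat d_i-d_i^*|\le C\eta\sigma_i$. The bias bound follows from \eqref{bias}, since $1/n\le\eta\sigma_i$.

In the ARMA case $g$ is Lipschitz and its Fourier coefficients decay geometrically. The weight $\psi_i$ is bounded in $L^1$ and orthogonal to trigonometric polynomials of degree at most $K/2$. So the right side of \eqref{bias} can be replaced by $C(e^{-cK}+n^{-1})$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{T2}:}

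{\it Step 1: the constant $\kappa$.} The variables $U_1,\dots,U_H$ involve $qH+2\ell p$ of the $\zeta_k$. Let $S$ be the sum of their squared moduli. The differences $U_b-\log S$ depend only on the direction of this Gaussian vector, so they are jointly independent of $S$. The logarithm of a gamma variable of integer shape $m$ has variance $\sum_{k\ge m}k^{-2}\ge1/m$. Thus
\[
\Var\Big(\sum_{b=1}^HU_b\Big)\ge H^2\Var(\log S)\ge\frac{H^2}{qH+2\ell p}.
\]
Dividing by $H$ and letting $H\to\infty$ gives $\kappa\ge1$.

The autocovariances of $\sum_m\tau_m\zeta_{k+m}$ are the Fourier coefficients of $\tau^2$, and $\tau^2\to1$ in $L^2[0,1]$ as $\ell\to\infty$. So the sum of their squares over nonzero lags tends to 0. For fixed $q$, the even case of (F1) gives $\sum_{b\ne0}|\Cov(U_0,U_b)|\to0$, while $\Var(U_0)\to\sum_{k\ge q}k^{-2}$. Hence $\kappa\to q\sum_{k\ge q}k^{-2}$, which tends to 1 as $q\to\infty$.

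{\it Step 2: reduction to a weighted sum.} By Lemma \ref{L1}(a), the eigenvalues of $nM^{-1/2}\Omega M^{-1/2}$ lie in $[c,C]$. So $\Omega_{ii}\asymp\sigma_i^2$ and $|\Omega^{-1/2}x|\asymp|x|_\sigma$. The claim about centering follows from Theorem \ref{T1}. By \eqref{lin}, it remains to prove the two limits with $T$ in place of $\hat d$.

Fix a unit vector $\alpha$, put $\phi=N^{-1/2}\alpha'\Omega^{-1/2}\psi$, and let $\phi_b$ be the average of $\phi$ over $\Lambda_b$. Then
\begin{equation}\label{sum}
\alpha'\Omega^{-1/2}(T-ET)=N^{-1/2}\sum_b\phi_b(\log I_b-E\log I_b).
\end{equation}
By \eqref{dual}, $\|\phi\|_2^2=n/(2\kappa N)\to q/\kappa$. By Lemma \ref{L1}(a), $\phi$ is a combination of the functions $M_j^{1/2}z_j$ with bounded coefficients.

{\it Step 3: the weights.} Apply the Cauchy--Schwarz inequality to \eqref{poisson}, where the arguments of $\Phi$ are at least $2\pi$ apart. For any $2\pi$-periodic set $\mathcal E$ this gives
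\[
M_j\int z_j^21_{\mathcal E}\le C\max_{\omega\in\mathcal S}\int_{\mathbb R}(1+x^2)\Phi(x)^2\,1_{\mathcal E}(\omega+x/K_j)\,dx .
\]
Let $\mathcal E_n=\{\delta<1/(n\eta)\}\cup\{\delta>K^{-1/2}\}$, and fix $H$. For $|x|\le H$ and large $n$, $\delta(\omega+x/K_j)\le H/K<K^{-1/2}$. So the set of such $x$ with $\omega+x/K_j\in\mathcal E_n$ has length at most
\[
C_H(1+s_r/K_j)\,K_j/(n\eta)\le 2C_H\eta\to0 .
\]
For a single cell in place of $\mathcal E_n$, the length is $O(K_j/n)\to0$. Since $(1+x^2)\Phi^2$ is integrable,
\begin{equation}\label{mass}
\int\phi^21_{\mathcal E_n}\to0,\qquad \max_b\phi_b^2/N\le\max_b\int\phi^21_{\Lambda_b}\to0 .
\end{equation}
Next, Parseval's identity gives
\[
M_j\|z_j(\cdot+x)-z_j\|_2^2\le2M_j\sum_{m\ge1}m^{-2}\min(4,m^2s_j^2x^2)\le CK_j|x| ,
\]
which is $O(\eta^2)$ for $|x|\le C/n$. Hence $\phi$ differs by $o(1)$ in $L^2$ from the step function of its cell averages, and $N^{-1}\sum_b(\phi_{b+1}-\phi_b)^2\to0$. So, for each fixed $k$,
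\begin{equation}\label{lag}
N^{-1}\sum_b\phi_b\phi_{b+k}\to q/\kappa .
\end{equation}

{\it Step 4: comparison with white noise.} Call $b$ good if $\Lambda_b$ contains a point $y\in[0,\pi]\setminus\mathcal E_n$ and $\ell p<k<n/2-\ell p$ for every index $k$ of the block. The second condition excludes boundedly many blocks. By \eqref{mass} and Lemma \ref{L2}(b), the blocks that are not good contribute $o(1)$ to \eqref{sum} in $L^2$. They can also be omitted from \eqref{lag}.

For a good block, each coordinate of $f(y)^{-1/2}Z_b-Z_b^0$ has variance of the form $\int|P|^2\{(f/f(y))^{1/2}-1\}^2$. This tends to 0 uniformly over good blocks, by \eqref{kernel}, Proposition \ref{P1}(e) and $(\sqrt t-1)^2\le|t-1|$. Since $\log I_b^0$ is bounded in probability,
\[
\Xi_b=\log I_b-\log f(y)-\log I_b^0\to0
\]
in probability, uniformly. As $f(y)\asymp\bar w_d(y)$, Lemma \ref{L2}(a) bounds $E\Xi_b^4$, so $\max_bE\Xi_b^2\to0$ over good blocks. With Lemma \ref{L2}(b),
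\[
\Var\Big(N^{-1/2}\sum_{b\text{ good}}\phi_b\Xi_b\Big)\le\|\phi\|_2^2\sum_{k\in\mathbb Z}\min\{o(1),C(1+|k|)^{-2}\}\to0 .
\]

{\it Step 5: the limit.} The untapered normalized Fourier transforms of the noise at $\la_k$, $0<k<n/2$, are i.i.d.\ standard complex normal. So over the good blocks $(\log I_b^0)$ has the law of $(U_b)$, which is stationary and finitely dependent. By \eqref{lag}, the variance of $N^{-1/2}\sum_{b\text{ good}}\phi_bU_b$ tends to $(q/\kappa)\sum_k\Cov(U_0,U_k)=1$. By \eqref{mass}, $N^{-2}\sum_b\phi_b^4\to0$, which implies Lindeberg's condition. Thus, by (F2), \eqref{sum} tends in law to $N(0,1)$, and its variance tends to 1. Since $\alpha$ is arbitrary, both limits follow. \qed

\medskip
\noindent{\bf Proof of Proposition \ref{P3}:} An Edgeworth expansion is used, as in Velasco (2000) and Fa\"y and Soulier (2001). Let $\xi$ be one of the vectors $\bar w_d(y)^{-1/2}Z_b$, or a stacked pair of them with $|b-b'|\ge C$. Its covariance matrix $\Sigma$ is the same as in the Gaussian case, so its eigenvalues lie in $[c,C]$ by Lemma \ref{L2}. Write $\xi=\sum_m\gamma_m\varepsilon_m$. Then $\sum_m|\gamma_m|^2\le C$. Each coordinate of $\gamma_m$ is bounded by some $\bar w_d(y)^{-1/2}\int|P|f^{1/2}$, so $|\gamma_m|\le Cn^{-1/2}$ by \eqref{kernel}.

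Let $\Psi(t)=\prod_m\varphi(t'\gamma_m)$ be the characteristic function of $\xi$, and let $k=2q+1$. For $|t|\le n^{1/6}$, Taylor expansion of $\log\varphi$ gives
\[
\log\Psi(t)=-\tfrac12t'\Sigma t+Q_3(t)+Q_4(t).
\]
Here $Q_3$ is a homogeneous cubic with coefficients $O(n^{-1/2})$, and $Q_4$ and its derivatives up to order $k$ are $O\{(1+|t|)^4/n\}$. On this range, therefore, the function
\begin{equation}\label{edge}
\Psi(t)-e^{-t'\Sigma t/2}\{1+Q_3(t)\}
\end{equation}
and its derivatives up to order $k$ are $O(n^{-1}e^{-c|t|^2})$.

The assumptions imply $|\varphi(x)|\le(1+x^2)^{-c}$ for all $x$. If at most $k$ indices are omitted, the remaining terms $(t'\gamma_m)^2$ sum to at least $c|t|^2$, and each is at most $C|t|^2/n$. By concavity of $\log(1+x)$, the product of the remaining factors of $\Psi$ is at most $(1+|t|^2/n)^{-cn}$ in modulus. Now use Leibniz's rule, $|\varphi'(x)|\le|x|$ and the boundedness of the higher derivatives of $\varphi$. The derivatives of $\Psi$ up to order $k$ are then at most $C(1+|t|)^k(1+|t|^2/n)^{-cn}$. The $L^2$ norm of this bound over $|t|>n^{1/6}$ is $O(1/n)$, and the same holds for the derivatives of the Gaussian term in \eqref{edge}.

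So \eqref{edge} and its derivatives up to order $k$ are $O(1/n)$ in $L^2$. By Plancherel's theorem, the density of $\xi$ is the $N(0,\Sigma)$ density, plus an odd function with Gaussian tails, plus a remainder whose product with $(1+|x|)^k$ is $O(1/n)$ in $L^2$. Hence, for a fixed even $F$ with $(1+|x|)^{-k}F\in L^2$, $EF(\xi)$ differs from its Gaussian value by $O(1/n)$.

Apply this to $\log|x|^2$, to its square, and to the product of two such logarithms. Then $E\log I_b$, $\Var(\log I_b)$ and the covariances with $|b-b'|\ge C$ all change by $O(1/n)$. The other covariances are bounded by the Cauchy--Schwarz inequality. So Lemma \ref{L2}(c) remains true. So does \eqref{var}, since the added term is at most $C\|\phi\|_1^2/n\le C\|\phi\|_2^2/n$. These are the only facts about the law of the data used for Theorem \ref{T1}. \qed

\medskip
The lower bounds rest on an information inequality that is uniform in the periods. Its proof uses Christoffel functions; see Mastroianni and Totik (2000) for related estimates with doubling weights.

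\begin{lemma}\label{L3}
Let Assumptions 1 and 2 hold, with $s_r\le n$ and $n\ge2$. Let $\phi$ be a finite linear combination of the $h_j$ and of cosines $\cos k\la$. Let $\mathcal I(\phi)$ be the Fisher information in $X_1,\dots,X_n$ for the family $fe^{t\phi}$ at $t=0$.
\begin{itemize}
\item[(a)] If all $d_j\le0$, then $\mathcal I(\phi)\le Cn\|\phi\|_2^2$.
\item[(b)] If $s_r/n\to0$, $\sup|g|\to0$ and the sum of the absolute coefficients of $\phi$ is bounded, then $\mathcal I(\phi)\le\frac n2\|\phi\|_2^2+o(n)$, uniformly in $d\in D$ and $\phi$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $P_1,\dots,P_n$ be an orthonormal basis, in $L^2(f)$, of the polynomials in $e^{\ii\la}$ of degree less than $n$. The Gaussian information $\frac12\mathrm{tr}\{(\Sigma^{-1}\dot\Sigma)^2\}$, written in this basis, and Bessel's inequality give
\[
\mathcal I(\phi)=\frac12\sum_{j,k}\Big|\int\phi P_j\overline{P_k}f\Big|^2\le\frac n2\int\phi^2\varrho,\qquad \varrho=\frac fn\sum_j|P_j|^2 .
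\]
Here $\int\varrho=1$, and $\sum_j|P_j(e^{\ii y})|^2$ is the maximum of $|P(e^{\ii y})|^2/\int|P|^2f$ over nonzero polynomials $P$ of degree less than $n$.

Reflecting zeros preserves $|P|$ on the circle, so it may be assumed that every zero $\zeta$ of $P$ has $|\zeta|\ge1$. Put $a=1-1/n$ and $z=ae^{\ii y}$. Then
\[
|z-\zeta|^2-a|e^{\ii y}-\zeta|^2=(1-a)(|\zeta|^2-a)\ge0 ,
\]
so $|P(z)|^2\ge a^n|P(e^{\ii y})|^2\ge\frac14|P(e^{\ii y})|^2$. The function $F(z)=\prod_j(1-z^{s_j})^{-d_j}$ is outer, with $|F|^2=w_d$ on the circle, so it lies in the Hardy space $H^2$. Therefore
\[
|P(z)F(z)|^2\le(1-a^2)^{-1}\int|P|^2w_d\le Cn\int|P|^2f .
\]
Also $|1-z^{s_j}|^2=(1-a^{s_j})^2+a^{s_j}u_j(y)^2\asymp\bar u_j(y)^2$, so $|F(z)|^2\asymp\bar w_d(y)$. It follows that
\begin{equation}\label{chr}
\varrho\le Cw_d/\bar w_d=C\exp\Big(2\sum_jd_jv_j\Big),
\end{equation}
which proves (a).

For (b), let $n\delta(y)\ge(n/s_r)^{1/2}$. This excludes a set of $y$ whose length tends to 0. Take $P(e^{\ii x})=n^{-1/2}\sum_{t=0}^{n-1}\tau(t/n)e^{\ii t(x-y)}$. The taper bound and Proposition \ref{P1}(e) give $\int|P|^2f=f(y)\{1+o(1)\}$. Hence $\varrho(y)\ge(\int_0^1\tau\,dx)^2-o(1)$, uniformly. The integral of $\tau$ tends to 1 as $\ell\to\infty$, and $\varrho$ does not depend on $\ell$. So $\int\max(1-\varrho,0)\to0$, and then $\|\varrho-1\|_1\to0$.

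By \eqref{chr}, $\int\varrho^{1+\epsilon}\le C\int W\le C$ for some fixed $\epsilon>0$. Thus $\varrho\to1$ in $L^{1+\epsilon/2}$. The $L^k$ norms of $h_j$, $k<\infty$, are finite and do not depend on $s_j$. H\"older's inequality now gives $\int\phi^2(\varrho-1)\to0$.
\end{proof}

For a function with Fourier coefficients $\hat\phi_k$, let $\|\phi\|_*=\sum_k(1+|k|)^\beta|\hat\phi_k|$. This norm is submultiplicative. The Taylor polynomial of $e^{\ii x}$ of degree $\lceil\beta\rceil-1$ has error at most $2|x|^\beta$. Consequently
\begin{equation}\label{member}
g\text{ real and even},\quad\|g\|_*\le L/2\quad\Longrightarrow\quad g\in\mathcal G .
\end{equation}

\noindent{\bf Proof of Theorem \ref{T3}:} Take $c_0=\eta_0^2$. By Theorem \ref{T1},
\[
E(\hat d_i-d_i)^2\le C\{n^{-1}+K/(ns_i)+K^{-2\beta}\},
\]
and the stated $K$ gives the upper bound.

For the lower bound, let $\mathbf e_i$ be the $i$th unit vector. For any $K\ge1$, consider the family $f=\exp(tz_i)$, $-l\le t\le0$. It has $d=t\mathbf e_i$ and $g=t(z_i-h_i)$. Whenever it lies in the model, Lemmas \ref{L3}(a) and \ref{L1}(b) and (F3) give
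\[
\mathcal R_i\ge c\,(n/M_i+l^{-2})^{-1}.
\]
For $K=1$ one has $g=0$, and $l$ can be a small constant. Thus $\mathcal R_i\ge c/n$. For general $K$,
\[
\|z_i-h_i\|_*\le2\sum_{1\le m<K/s_i}(1+ms_i)^\beta/m\le CK^\beta ,
\]
so \eqref{member} allows $l=cK^{-\beta}$. With $K=(ns_i)^{1/(2\beta+1)}$ one has $n/M_i\le ns_i/K=K^{2\beta}$. Thus $\mathcal R_i\ge c(ns_i)^{-2\beta/(2\beta+1)}$.

The third term comes from two models that give the sample the same law. For small $l>0$, the pair $(d,g)=(-l\mathbf e_i,0)$ has spectral density $u_i^{2l}=\sum_m\gamma_me^{\ii ms_i\la}$. The autocovariance formula for fractional noise (Hosking, 1981) gives
\[
\gamma_0=1+O(l),\qquad \gamma_{\pm m}=\gamma_0\prod_{k=1}^m\frac{k-1-l}{k+l},
\]
so $|\gamma_m|\le Cl/|m|$ for $m\ne0$. Let $f^*=\sum_{|m|s_i<n}\gamma_me^{\ii ms_i\la}$. Then $\|f^*-1\|_*\le Cln^\beta$. Take $l=cn^{-\beta}$ with $c$ small. Then $f^*>0$, and the logarithmic series gives $\|\log f^*\|_*\le2\|f^*-1\|_*\le L/2$. So $(d,g)=(0,\log f^*)$ also lies in the model. The two models have the same autocovariances at lags $0,\dots,n-1$, and their values of $d_i$ differ by $l$. Hence $\mathcal R_i\ge l^2/4\ge cn^{-2\beta}$. \qed

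\medskip
\noindent{\bf Proof of Theorem \ref{T4}:} Put $x=\Gamma^{-1}\mathbf e_i$ and $\gamma_k=\sum_jx_ja_{jk}$. Then
\begin{equation}\label{gam}
\sum_k\gamma_k^2=V_i,\qquad \sum_{m\ge1}\gamma_{ms_i}/m=(\Gamma x)_i=1 .
\end{equation}
If a square-summable sequence $\xi_k$ satisfies $\sum_k\xi_ka_{jk}=1\{j=i\}$ for all $j$, then $\sum_k\xi_k\gamma_k=V_i$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{GM}
V_i\le\sum_k\xi_k^2 .
\end{equation}

{\it Part (a).} First, $V_i\ge1/\Gamma_{ii}=6/\pi^2$. For the upper bound, use M\"obius inversion, the classical device for gcd matrices. Let $\mathrm{mob}$ be the M\"obius function, and put $\xi_k=\mathrm{mob}(s_i/k)\,k/s_i$ if $k\mid s_i$ and $\xi_k=0$ otherwise. Then
\[
\sum_k\xi_ka_{jk}=\frac{s_j}{s_i}\sum_{k:\ s_j\mid k\mid s_i}\mathrm{mob}(s_i/k)=1\{j=i\}.
\]
So \eqref{GM} gives $V_i\le\sum_{m\text{ squarefree}}m^{-2}=15/\pi^2$. In the family with $g=0$ and $d\in D$, Lemma \ref{L3}(b) bounds the information matrix by $n\{\Gamma+o(1)\mathrm{Id}\}$. The risk bound follows from (F3) and Lemma \ref{L1}(a).

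{\it Part (c) and sufficiency in (b).} The stated $K$ satisfies $K/s_i\to0$ and $nK^{-2\beta}\to0$. So Assumption 3 holds, and $M_i=1$ for large $n$. By Lemma \ref{L1}(a), $y=A^{-1}\mathbf e_i$ is bounded and $|x_j|\le Cs_j/s_i$. The matrix $\Gamma-A$ is bounded, and its $j$th column vanishes if $s_j\ge K$. Hence
\[
y_i-x_i=y'(\Gamma-A)x=O(K/s_i)\to0 .
\]
Applying \eqref{GM} to $\xi_k=\chi(k/K)\sum_jy_ja_{jk}$ gives
\[
V_i\le y'\tilde Ay\le y'Ay=y_i=V_i+o(1).
\]
Thus $n\Omega_{ii}=\kappa V_i+o(1)$. For fixed $q$ and $\ell$, Theorems \ref{T1} and \ref{T2} give
\[
nE(\hat d_i-d_i)^2=\kappa V_i+o(1),\qquad \sqrt{n/(\kappa V_i)}\,(\hat d_i-d_i)\tod N(0,1),
\]
both uniformly over $D\times\mathcal G$. Choose pairs $(q_m,\ell_m)$ along which $\kappa\to1$. Choose $n_1<n_2<\cdots$ such that, for the $m$th pair and $n\ge n_m$, the $o(1)$ term and the Kolmogorov distance to $N(0,1)$ are uniformly below $1/m$. Using the $m$th pair for $n_m\le n<n_{m+1}$ proves (c). With (a), it also proves sufficiency in (b).

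{\it Necessity in (b).} Suppose that $s_i^{2\beta}/n$ is bounded along a subsequence; constants may now depend on this bound. By \eqref{gam}, $|\sum_{m>H}\gamma_{ms_i}/m|\le(V_i/H)^{1/2}$. So there is an $m\le C$ such that $k=ms_i$ satisfies $|\gamma_k|\ge c$.

Consider the family with $d\in D$ and $g=2t\cos k\la$, $|t|\le cn^{-1/2}$. Since $k^\beta\le Cn^{1/2}$, it lies in the model by \eqref{member} if $c$ is small. Put $a=(a_{1k},\dots,a_{rk})'$. By Lemma \ref{L3}(b), the matrix to be inverted in (F3) can be taken to be
\[
n\left\{\begin{pmatrix}\Gamma&a\\a'&1+C_1\end{pmatrix}+o(1)\right\},
\]
where the constant $C_1>0$ comes from the range of $t$. As $\Gamma-aa'$ is positive semidefinite, $a'\Gamma^{-1}a\le1$. So the block matrix has a bounded inverse, whose $(i,i)$ entry is
\[
V_i+\frac{\gamma_k^2}{1+C_1-a'\Gamma^{-1}a}\ge V_i+c .
\]
Hence $n\mathcal R_i\ge V_i+c-o(1)$ along the subsequence. \qed

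\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andrews, D.W.K. and Guggenberger, P. (2003). A bias-reduced log-periodogram regression estimator for the long-memory parameter. {\it Econometrica} 71.
\item Andrews, D.W.K. and Sun, Y. (2004). Adaptive local polynomial Whittle estimation of long-range dependence. {\it Econometrica} 72.
\item Arcones, M.A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. {\it Ann. Probab.} 22.
\item Arteche, J. (2020). Exact local Whittle estimation in long memory time series with multiple poles. {\it Econometric Theory} 36.
\item Arteche, J. and Robinson, P.M. (2000). Semiparametric inference in seasonal and cyclical long memory processes. {\it J. Time Ser. Anal.} 21.
\item Chan, K.-S. and Tsai, H. (2012). Inference of seasonal long-memory aggregate time series. {\it Bernoulli} 18.
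\item Fa\"y, G. and Soulier, P. (2001). The periodogram of an i.i.d.\ sequence. {\it Stochastic Process. Appl.} 92.
\item Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. {\it Z. Angew. Math. Mech.} 21.
\item Geweke, J. and Porter-Hudak, S. (1983). The estimation and application of long memory time series models. {\it J. Time Ser. Anal.} 4.
\item Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli} 1.
\item Giraitis, L., Robinson, P.M. and Samarov, A. (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long range dependence. {\it J. Time Ser. Anal.} 18.
\item Hosking, J.R.M. (1981). Fractional differencing. {\it Biometrika} 68.
\item Hsu, N.-J. and Tsai, H. (2009). Semiparametric estimation for seasonal long-memory time series using generalized exponential models. {\it J. Statist. Plann. Inference} 139.
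\item Hurvich, C.M. and Chen, W.W. (2000). An efficient taper for potentially overdifferenced long-memory time series. {\it J. Time Ser. Anal.} 21.
\item Iouditsky, A., Moulines, E. and Soulier, P. (2001). Adaptive estimation of the fractional differencing coefficient. {\it Bernoulli} 7.
\item Mastroianni, G. and Totik, V. (2000). Weighted polynomial inequalities with doubling and $A_\infty$ weights. {\it Constr. Approx.} 16.
\item Moulines, E. and Soulier, P. (1999). Broadband log-periodogram regression of time series with long-range dependence. {\it Ann. Statist.} 27.
\item Orey, S. (1958). A central limit theorem for $m$-dependent random variables. {\it Duke Math. J.} 25.
\item Palma, W. and Chan, N.H. (2005). Efficient estimation of seasonal long-range-dependent processes. {\it J. Time Ser. Anal.} 26.
\item Reisen, V.A., Palma, W., Arteche, J. and Zamprogno, B. (2010). Seasonal fractional long-memory processes. A semiparametric estimation approach. arXiv:1011.5631.
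\item Reisen, V.A., Zamprogno, B., Palma, W. and Arteche, J. (2014). A semiparametric approach to estimate two seasonal fractional parameters in the SARFIMA model. {\it Math. Comput. Simulation} 98.
\item Robinson, P.M. (1995). Log-periodogram regression of time series with long range dependence. {\it Ann. Statist.} 23.
\item Robinson, P.M. and Henry, M. (2003). Higher-order kernel semiparametric M-estimation of long memory. {\it J. Econometrics} 114.
\item Sykulski, A.M., Olhede, S.C., Guillaumin, A.P., Lilly, J.M. and Early, J.J. (2019). The debiased Whittle likelihood. {\it Biometrika} 106.
\item Velasco, C. (2000). Non-Gaussian log-periodogram regression. {\it Econometric Theory} 16.
\end{list}

\end{document}
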